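# PRIVATE PROPHETS UNDER COMBINATORIAL CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A private prophet inequality learns an online selection rule from samples while hiding each individual sample. Existing guarantees of this kind cover the selection of one element. We treat combinatorial constraints on $n$ elements and determine the worst-case sample complexity up to a factor $O((\log\log n)^2)$.

Suppose the constraint has a $c$-selectable online contention resolution scheme, and fix $\eta>0$. Then $\widetilde O(\log^2 n/\varepsilon)$ samples per distribution give competitive ratio $c-\eta$, with the whole selected set purely $\varepsilon$-differentially private. In particular, every matroid admits ratio $1/2-\eta$. For values in $[0,B]$, the entire policy can be published at the price of an additive error $B_0$ and $O(\log\log(B/B_0)/\varepsilon)$ further samples. We show that both the $\log^2 n$ term and the range term are necessary. We also show that matching the full-information ratio of an arbitrary downward-closed constraint can require $n^{\Omega(1)}/\varepsilon$ samples.

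## 1 INTRODUCTION

In a prophet inequality, $n$ independent random values are revealed in sequence, and each must be accepted or rejected on the spot. The accepted elements must form a feasible set. This is a single element in the original problem. In the versions used in mechanism design, it may be an independent set of a matroid, a matching or a knapsack solution. The benchmark is a prophet who picks the best feasible set in hindsight.

When the distributions are unknown, the selection rule is learned from samples, such as past bids, and its decisions may leak those samples. Anonymous (2027) introduced differentially private learning for the single-choice problem. They show that a constant ratio takes $\Theta(1/\varepsilon)$ samples if only the winner is public. It takes $\Theta(\log\log(B/B_0)/\varepsilon)$ samples if a threshold is published, where $B$ bounds the values and $B_0$ is the additive error.

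Both of their settings release one number. A combinatorial policy makes up to $n$ public acceptances, all of which may depend on the same sample. Paying separately for each acceptance makes the sample size polynomial in the size of the solution. This leads to the following question.

> Can a private mechanism match full-information guarantees under combinatorial constraints, and how many samples does it need?

### 1.1 Our Contribution

Online contention resolution schemes (OCRSs) are a standard way to prove combinatorial prophet inequalities. We show that every guarantee obtained from an OCRS can be made private with polylogarithmically many samples. In the informal statements, $\eta>0$ is a constant and $\widetilde O$ hides a factor $(\log\log n)^2$.

Our first result publishes the whole policy. We call this *policy privacy*.

**Theorem 1.1** (Informal, see Theorem 2.1)**.** *Suppose the constraint has a $c$-selectable OCRS and values lie in $[0,B]$. There is an $\varepsilon$-policy private mechanism with expected reward at least $(c-\eta)\mathsf{OPT}-B_0$ that uses*
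$$\widetilde O\left(\frac{\log^2 n}{\varepsilon}\right)+O\left(\frac{\log\log(B/B_0)}{\varepsilon}\right)$$
*samples per distribution.*

If only the selected set is public, we need neither an additive error nor a bound on the values.

**Theorem 1.2** (Informal, see Theorem 3.1)**.** *Suppose the constraint has a $c$-selectable OCRS. There is an $\varepsilon$-index private, $(c-\eta)$-competitive mechanism that uses $\widetilde O(\log^2 n/\varepsilon)$ samples per distribution.*

Known schemes give the following values of $c$. For matroids, $1/2$ is optimal even with full information and no privacy.

| Constraint | $c$ | Scheme |
|---|---|---|
| Matroid | $1/2$ | Lee & Singla (2018) |
| At most $d$ elements | $1-1/\sqrt{d+3}$ | Alaei (2014) |
| Matching, edge arrivals | $0.337$ | Ezra et al. (2020) |
| Knapsack | $1/(3+e^{-2})$ | Jiang et al. (2022) |
| Intersection of $q$ matroids | $1/(e(q+1))$ | Feldman et al. (2016) |

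The squared logarithm has no counterpart in the single-choice problem, but it is necessary.

**Theorem 1.3** (Informal, see Theorems 3.2 and 2.6)**.** *There are constraints with a $0.99$-selectable OCRS on which ratio $0.85$ requires $\Omega(\log^2 n/\varepsilon)$ samples, even under index privacy. The range term in Theorem 1.1 is also necessary, whatever form the published policy takes.*

Finally, the OCRS cannot be replaced by an arbitrary full-information prophet inequality.

**Theorem 1.4** (Informal, see Theorem 3.3)**.** *There are constraints with full-information ratio at least $0.39$ on which an index private mechanism needs $n^{1/13}/\varepsilon$ samples to reach ratio $0.34$.*

Our upper bounds concern sample complexity, and the mechanisms are not computationally efficient. The arrival order is fixed and known. The lower bounds are worst-case over constraints, so they leave open whether $O(1/\varepsilon)$ samples suffice for index privacy on matroids.

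### 1.2 Related Work

**Private Prophet Inequalities** The closest work is Anonymous (2027). We use their neighboring relation, extend their two privacy notions, and adapt their rank tests to locate the scale of the values. Azize et al. (2026) study a different problem, in which distributions are known and the online values are locally privatized.

**Prophet Inequalities from Samples** This line began with Azar et al. (2014). Without privacy, one sample gives ratio $1/2$ for a single choice (Rubinstein et al., 2020) and for every matroid (Abdi et al., 2026). Non-private contention resolution from samples is studied by Fu et al. (2024), Feldman et al. (2025) and Dughmi et al. (2026). Cristi & Ziliotto (2024) use a minimax argument to obtain sample-based single-choice algorithms. Our decoupling step is a private analogue of correlation rounding (Raghavendra & Tan, 2012).

**Private Query Release** Our estimator combines the exponential mechanism (McSherry & Talwar, 2007), multiplicative weights as used by Hardt & Rothblum (2010), and a coordinatewise form of fixed-share smoothing (Herbster & Warmuth, 1998). For one-column datasets, its accuracy corresponds to the square-root rates of Nikolov (2023) and Fitzsimons (2026); see also Zou (2026). Fitzsimons also samples a sequence of multiplicative updates, from a different distribution. Applied to rows with $n$ entries, those bounds need a number of rows linear in $n$. Our neighboring relation is per-attribute privacy, for which Ghazi et al. (2022) obtain savings on structured workloads such as marginals and histograms. Our queries may depend arbitrarily on all entries.

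### 1.3 Preliminaries

**Prophet Inequalities** Let $\mathcal F\subseteq 2^{[n]}$ be downward closed and contain all singletons. Nonnegative values $\mathbf x\sim\mathcal D=\mathcal D_1\otimes\dots\otimes\mathcal D_n$ arrive in the order $1,\dots,n$. Write
$$\mathrm{opt}(\mathbf x)=\max_{S\in\mathcal F}\sum_{t\in S}x_t,\qquad \mathsf{OPT}=\mathbb E[\mathrm{opt}(\mathbf x)]<\infty .$$
A *policy* is a deterministic rule that decides on $t$ from $x_1,\dots,x_t$ and always keeps its accepted set in $\mathcal F$. We write $\mathsf{ALG}$ for the total accepted value. Throughout, $n\ge3$, $0<\varepsilon\le1$ and $0<\eta\le1/10$.

**Contention Resolution** Let $P_{\mathcal F}$ be the convex hull of the indicator vectors of $\mathcal F$. Given $z\in P_{\mathcal F}$ with positive coordinates, each element $t$ is *active* independently with probability $z_t$. Before learning whether $t$ is active, an OCRS decides, possibly at random, whether to *offer* $t$. It may offer $t$ only if adding $t$ to its selected set is feasible. It selects the elements that are offered and active. The scheme is *$c$-selectable* if, for every such $z$, each element is offered with probability at least $c$.

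**Differential Privacy** The dataset $\mathbf s\in\mathbb R_{\ge0}^{L\times n}$ has $L$ independent rows from $\mathcal D$. Datasets are *neighboring* if they differ in one entry. A release $Y$ is *$\varepsilon$-private* if $\mathbb P(Y(\mathbf s)\in E)\le e^\varepsilon\,\mathbb P(Y(\mathbf s')\in E)$ for all neighbors and all events $E$.

**Definition 1.5** (Policy and Index Privacy)**.** *A mechanism is $\varepsilon$-policy private if it releases an $\varepsilon$-private policy and then follows it. An online mechanism is $\varepsilon$-index private if, for every fixed $\mathbf x$, its accepted set is $\varepsilon$-private.*

Policy privacy implies index privacy. We use four standard facts; see Dwork & Roth (2014).

1. *Exponential mechanism.* If one entry changes a score $U$ by at most $\varepsilon/2$, then sampling with density proportional to $e^U$ against a fixed measure is $\varepsilon$-private.
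2. *Disjoint blocks.* Adaptively chosen $\varepsilon$-private releases on disjoint, predetermined blocks of rows are jointly $\varepsilon$-private.
3. *Sparse vector.* One can $\varepsilon$-privately compare up to $n$ counts of sensitivity one with a cutoff, stopping at the first count reported below it. With probability $1-\beta$, all comparisons are correct up to $O(\ln(n/\beta)/\varepsilon)$.
4. *Random overwriting.* Obtain $\mathbf s'$ from $\mathbf s$ by overwriting entries independently of each other and of $\mathbf s$, with probabilities that sum to $\zeta$ in each row. Group privacy and $e^\varepsilon-1\le2\varepsilon$ give, for every $g\ge0$,
$$\mathbb E[g(Y(\mathbf s'))]\le e^{2\varepsilon L\zeta}\,\mathbb E[g(Y(\mathbf s))].\tag{1}$$

**Tail Mass** Let $\tau(u)=\sum_t\mathbb P(x_t>u)$. Since $\mathsf{OPT}\ge u(1-e^{-\tau(u)})$,
$$\tau(u)\ge\eta/8\quad\Longrightarrow\quad u\le16\,\mathsf{OPT}/\eta.\tag{2}$$
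Let $C(u)$ count the entries above $u$ in a block of $\ell$ rows. Call $u$ *misjudged* if $\tau(u)>\eta$ and $C(u)\le5\eta\ell/8$, or if $\tau(u)<\eta/8$ and $C(u)\ge3\eta\ell/8$. By Chernoff bounds, a fixed $u$ is misjudged with probability at most $e^{-\eta\ell/16}$.

### 1.4 Our Techniques

**Policy Privacy** An OCRS needs activation probabilities that may be as small as $1/n$, and we have too few samples to estimate them. However, private mechanisms form a convex set, so by minimax we may assume a known prior on $\mathcal D$. We then release enough information that one further row says almost nothing about the prophet's marginals. From that point on, the arrivals can be converted into exactly independent activity bits with known probabilities, at a small loss in value. The OCRS runs on these bits.

The release is built in rounds. If a fresh row is still informative, some bounded tests witness this, and we estimate their means privately. Protecting an entry costs one factor of $\log n$. An entropy potential pays for the total accuracy of all rounds, and its range is the second factor.

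**Index Privacy** For the upper bound, we wait privately for the first non-negligible arrival and use its value as the scale. For the $\log^2 n$ lower bound, we hide $\Theta(\log n)$ keys, each with $\Theta(\log n)$ bits and each present in a $\Theta(1/\log n)$ fraction of the rows. The keys determine which late element must be protected. With $o(\log^2 n/\varepsilon)$ rows, privacy prevents the early decisions from exploiting any one key.

## 2 POLICY PRIVACY

For the upper bounds, assume that $\mathcal F$ has a $c$-selectable OCRS. We may take $c\ge9\eta$, since otherwise the theorems are trivial. Put
$$L_0:=\frac{1}{\varepsilon\eta^2}\,\ln^2\!\Big(\frac n\eta\Big)\ln^2\!\Big(\frac{\ln n}{\eta}\Big).$$

### 2.1 Upper Bound

**Theorem 2.1** (Upper bound)**.** *Let $0<B_0\le B/4$ and $\kappa=\lceil\log_2(B/B_0)\rceil$. There is an $\varepsilon$-policy private mechanism with $L=O\big(L_0+\frac{\ln(\kappa/\eta)}{\varepsilon\eta}\big)$ such that, for every product distribution on $[0,B]^n$,*
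$$\mathbb E[\mathsf{ALG}]\ge(c-9\eta)\mathsf{OPT}-B_0 .$$

We derive the theorem from four lemmas, proved in Appendix A.1. The first three concern a finite alphabet $\Sigma$ of size $m$.

---

**Algorithm 1** PRIVATEESTIMATES

**Require:** Tests $\varphi_1,\dots,\varphi_N:\Sigma^n\to[-1,1]$, a probability vector $\mu$ on $[N]$, accuracy $\lambda\ge1$.

1. Set $\rho=1/(4\lambda n)$. Take $\ell=\lceil2\lambda\ln(m/\rho)/\varepsilon\rceil$ rows $\mathbf s_1,\dots,\mathbf s_\ell$.
2. Let $T$ act on distributions over $\Sigma^n$ by replacing each coordinate with a uniform letter, independently with probability $\rho$.
3. For finite words $\sigma$ over $[N]\times\mathbb R$, let $P_\emptyset$ be uniform and define
$$P_{\sigma(j,h)}=T\left(\frac{P_\sigma\, e^{h\varphi_j}}{\mathbb E_{P_\sigma}[e^{h\varphi_j}]}\right).$$
4. Let $\nu$ be the law of a word that has length $r\ge0$ with probability $2^{-r-1}$, with all $j\sim\mu$ and $h\sim\mathcal N(0,1/\lambda)$ independent.
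5. Draw $\sigma$ with density proportional to $e^{U(\sigma)}$ against $\nu$, where $U(\sigma)=\frac\lambda\ell\sum_{i}\ln P_\sigma(\mathbf s_i)$.
6. **return** $a_j=\mathbb E_{P_\sigma}[\varphi_j]$ for all $j\in[N]$.

---

**Lemma 2.2** (Private estimates)**.** *Algorithm 1 is $\varepsilon$-private. If its rows are independent draws from $\mathcal D$, then*
$$\mathbb E\sum_j\mu_j\exp\Big(\frac\lambda{16}\big(a_j-\mathbb E_{\mathcal D}[\varphi_j]\big)^2\Big)\le4 .$$

The next lemma is the main step. Its accuracy refers to a prior, but its privacy holds on all datasets.

**Lemma 2.3** (Private decoupling)**.** *Let $\theta$ have a known, finitely supported law. Each $\theta$ specifies a distribution $\mathcal D_\theta$ on $\Sigma^n$ and numbers $f_1,\dots,f_N\in[1,H]$, where $H\ge3$. Given $\theta$, draw $\mathbf x$ and the rows of $\mathbf s$ independently from $\mathcal D_\theta$. Put $\Lambda=\eta^{-2}\ln H$. There is an $\varepsilon$-private release $Y$, using $O(\Lambda\ln^2\Lambda\cdot\ln(nm\Lambda)/\varepsilon)$ rows, such that*
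$$\sum_j\mathbb E\Big|\mathbb E[f_j\mid Y,\mathbf x]-\mathbb E[f_j\mid Y]\Big|\le\eta\sum_j\mathbb E[f_j].\tag{3}$$

Together with minimax, this yields a policy that collects value and also leaves room for each element.

**Lemma 2.4** (Finite alphabets)**.** *Let $\Sigma\subset[0,1]$ and $0<\gamma\le1$. Take the number of rows in Lemma 2.3 with $H=5n^2m/(\eta\gamma)$. There is an $\varepsilon$-policy private mechanism such that, for every product distribution on $\Sigma^n$:*

*(a) $\mathbb E[\mathsf{ALG}]\ge(c-2\eta)\mathsf{OPT}-\gamma$;*

*(b) each element can be feasibly added on arrival with probability at least $c-3\eta$.*

Part (b) lets us collect rare large values that never appear in the samples.

**Lemma 2.5** (Known scale)**.** *Let $0<b\le b'\le(n/\eta)^5b$. There is an $\varepsilon$-policy private mechanism with $L=O(L_0)$ such that, for every product distribution with $\tau(b')\le\eta$,*
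$$\mathbb E[\mathsf{ALG}]\ge(c-6\eta)\mathsf{OPT}-2nb .$$

*Proof of Theorem 2.1.* We locate the scale with the dyadic rank test of Anonymous (2027), on a block of $\ell=O(\ln(\kappa/\eta)/(\varepsilon\eta))$ rows. Let $u_k=2^kB_0$. Put $C_k=C(u_k)$ for $0\le k<\kappa$, $C_\kappa=0$ and $C_{-1}=\infty$. Draw $k\in\{0,\dots,\kappa\}$ with probability proportional to
$$\exp\Big(-\frac\varepsilon2\operatorname{dist}\big(\eta\ell/2,\,[C_k,C_{k-1}]\big)\Big).$$
Then apply Lemma 2.5 to fresh rows with $b'=u_k$ and $b=\eta^2u_k/(64n)$. The blocks are disjoint, so the mechanism is $\varepsilon$-policy private.

Some $k$ has distance zero. Hence, with probability at least $1-2\eta$, the chosen distance is at most $\eta\ell/8$ and no grid point is misjudged. On this event $\tau(u_k)\le\eta$, and either $k=0$ or $\tau(u_{k-1})\ge\eta/8$. By (2), $u_k\le\max\{B_0,32\,\mathsf{OPT}/\eta\}$, so $2nb\le\eta\,\mathsf{OPT}+B_0$. Therefore
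$$\mathbb E[\mathsf{ALG}]\ge(1-2\eta)(c-7\eta)\mathsf{OPT}-B_0\ge(c-9\eta)\mathsf{OPT}-B_0.\qquad\square$$

### 2.2 Lower Bound

Theorem 3.2 below shows, after rescaling, that the $\log^2 n$ term is necessary whenever $B/B_0\ge n$. Anonymous (2027) prove that the range term is necessary for thresholds. A general policy can also use positions and earlier values, so it needs a separate argument.

**Theorem 2.6** (Lower bound)**.** *Consider a single choice among $n\ge20$ elements, with $B/B_0$ sufficiently large. If an $\varepsilon$-policy private mechanism satisfies $\mathbb E[\mathsf{ALG}]\ge\mathsf{OPT}/4-B_0$ for every product distribution on $[0,B]^n$, then $L=\Omega(\log\log(B/B_0)/\varepsilon)$.*

The proof, in Appendix A.2, hides a bit string in the scales of the values. It follows the augmented-index approach of Feldman & Xiao (2015).

## 3 INDEX PRIVACY

When the policy stays hidden, it can consult the samples during the online sequence. This removes all dependence on the range.

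### 3.1 Upper Bound

---

**Algorithm 2** INDEX-PRIVATE SELECTION

**Require:** A block of $\ell=O(\ln(n/\eta)/(\varepsilon\eta))$ rows and a second block of $O(L_0)$ rows.

1. Set $R=16n/\eta^2$.
2. For each arrival with $x_t>0$, compare $C(Rx_t)$ with $\eta\ell/2$, using the sparse vector technique on the first block. Reject all arrivals until a count is reported below the cutoff. Let $t$ be that time and put $v=x_t$.
3. Overwrite the first $t$ entries of every row of the second block with $(0,\dots,0,v)$.
4. Apply Lemma 2.5 to this block with $b'=Rv$ and $b=\eta v/(2n)$.
5. Run the resulting policy on $(0,\dots,0,v,x_{t+1},\dots,x_n)$, and copy its decisions from time $t$ onward.

---

**Theorem 3.1** (Upper bound)**.** *Algorithm 2 uses $O(L_0)$ rows and is $\varepsilon$-index private. For every product distribution, $\mathbb E[\mathsf{ALG}]\ge(c-9\eta)\mathsf{OPT}$.*

*Proof.* Fix $\mathbf x$. The stopping time is $\varepsilon$-private in the first block. Given that time, the policy is $\varepsilon$-private in the second block. These two releases determine the accepted set, which proves privacy. The set is feasible because $\mathcal F$ is downward closed.

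Let $G$ be the event that every value rejected in step 2 is at most $\eta\,\mathsf{OPT}/n$ and that, if step 2 stops, $\tau(Rv)\le\eta$. For every fixed $\mathbf x$, with probability at least $1-\eta$, all comparisons are correct up to $\eta\ell/8$ and no level $Rx_i$ is misjudged. By (2), $\mathbb P(G\mid\mathbf x)\ge1-\eta$.

Let $\mathbf x'$ be the sequence in step 5, with $\mathbf x'=0$ if step 2 never stops. Condition on stopping at $t$ and on $x_1,\dots,x_t$, which determine $G$. Then $\mathbf x'$ and the modified rows are independent draws from one product distribution $\mathcal D'$. Moreover, $2nb=\eta v\le\eta\,\mathsf{OPT}(\mathcal D')$. On $G$, Lemma 2.5 therefore gives conditional reward at least $(c-7\eta)\mathsf{OPT}(\mathcal D')$.

On $G$ we also have $\mathrm{opt}(\mathbf x')\ge\mathrm{opt}(\mathbf x)-\eta\,\mathsf{OPT}$. Hence
$$\mathbb E[\mathsf{ALG}]\ge(c-7\eta)\,\mathbb E[\mathbf 1_G\,\mathrm{opt}(\mathbf x')]\ge(c-7\eta)(1-2\eta)\mathsf{OPT}\ge(c-9\eta)\mathsf{OPT}.\qquad\square$$

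### 3.2 Lower Bound

**Theorem 3.2.** *For infinitely many $n$, there is a constraint with a $0.99$-selectable OCRS and the following property. Any $\varepsilon$-index private mechanism with $\mathbb E[\mathsf{ALG}]\ge0.85\,\mathsf{OPT}-0.01$ for all product distributions on $[0,n/100]^n$ has $L=\Omega(\log^2 n/\varepsilon)$.*

**Theorem 3.3.** *For infinitely many $n$, there is a downward-closed constraint on which every known product distribution admits a $0.39$-competitive online algorithm, but every $0.34$-competitive $\varepsilon$-index private mechanism has $L\ge n^{1/13}/\varepsilon$.*

**Proof overview.** In both constructions, the first elements are the points of a finite affine space, and their values are fixed. A later element can be protected by rejecting a whole hyperplane in an associated direction. Protecting any few directions is cheap, while protecting many is expensive. The decisions on the points are a private function of the samples, and we show that they cannot single out the right directions. The full proofs are in Appendix B.

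## A POLICY PRIVACY

### A.1 Upper Bound

*Proof of Lemma 2.2.* Every $P_\sigma$ is an image of $T$. Changing one coordinate of its argument therefore changes it by a factor of at most $m/\rho$. So $U$ has sensitivity at most $\lambda\ln(m/\rho)/\ell\le\varepsilon/2$. Also $0<e^U\le1$, so the exponential mechanism is well defined and $\varepsilon$-private.

Fix the rows. Let $e_j(\sigma)=\frac1\ell\sum_i\varphi_j(\mathbf s_i)-\mathbb E_{P_\sigma}[\varphi_j]$. For any distribution $P$, we have $TP\ge(1-\rho)^nP\ge e^{-1/(2\lambda)}P$ pointwise. Hoeffding's lemma gives $\ln\mathbb E_{P_\sigma}[e^{h\varphi_j}]\le h\,\mathbb E_{P_\sigma}[\varphi_j]+h^2/2$. Hence
$$U(\sigma(j,h))-U(\sigma)\ge\lambda\big(h\,e_j(\sigma)-h^2/2\big)-1/2 .$$
For $h\sim\mathcal N(0,1/\lambda)$ and real $y$, a Gaussian integral gives $\mathbb E[e^{\lambda(hy-h^2/2)}]=e^{\lambda y^2/4}/\sqrt2$. Every nonempty word is uniquely of the form $\sigma(j,h)$, so
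$$\int e^{U}d\nu\ \ge\ \frac12\int\mathbb E_{j,h}\big[e^{U(\sigma(j,h))}\big]\,d\nu(\sigma)\ \ge\ \frac1{2\sqrt{2e}}\int e^{U(\sigma)}\sum_j\mu_j\,e^{\lambda e_j(\sigma)^2/4}\,d\nu(\sigma).$$
Dividing by the left side shows that the sampled word satisfies
$$\mathbb E\sum_j\mu_j\exp(\lambda e_j^2/4)\le2\sqrt{2e}<5 .$$

Now let $e_j'$ be the difference between the empirical and true means of $\varphi_j$, and let $g$ be an independent standard Gaussian. Hoeffding's lemma and $\ell\ge\lambda$ give
$$\mathbb E\exp\big(\lambda (e_j')^2/4\big)=\mathbb E\exp\big(g\sqrt{\lambda/2}\;e_j'\big)\le\mathbb E\exp(g^2/4)=\sqrt2 .$$
The total error is $e_j'-e_j$, and
$$\exp\big(\lambda(e_j'-e_j)^2/16\big)\le\tfrac12\exp(\lambda e_j^2/4)+\tfrac12\exp\big(\lambda (e_j')^2/4\big).$$
Averaging proves the lemma. $\square$

We next record a standard weighted Pinsker inequality; compare Bolley & Villani (2005).

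**Claim 1.** *If $X$ is bounded and $\mathbb E_Q[e^{X^2}]\le4$, then $\mathbb E_P[X]-\mathbb E_Q[X]\le\sqrt{32\,\mathrm{KL}(P\|Q)}$.*

*Proof.* Under $Q$, let $X'$ be an independent copy of $X$. Then $\mathbb E(X-X')^{2i}\le4^i\,\mathbb E X^{2i}\le4^{i+1}i!$. Using $(2i)!\ge2^i(i!)^2$,
$$\mathbb E_Q\,e^{u(X-\mathbb E_QX)}\le\mathbb E\,e^{u(X-X')}\le1+4\sum_{i\ge1}\frac{(2u^2)^i}{i!}\le e^{8u^2}.$$
The variational formula for relative entropy gives $u(\mathbb E_PX-\mathbb E_QX)\le\mathrm{KL}(P\|Q)+8u^2$. Optimize over $u>0$. $\square$

*Proof of Lemma 2.3.* Let $W=\sum_j\mathbb E[f_j]$. For a release $Y$, put
$$Z_j=\mathbb E[f_j\mid Y],\qquad\Psi(Y)=\frac1W\sum_j\mathbb E[Z_j\ln Z_j]\in[0,\ln H].$$
Posteriors of $\theta$ are fixed arbitrarily on null events, so our releases are defined on every dataset. Put $\lambda_k=2^k$, and let $K$ be the least integer with $\lambda_K\ge256\ln(4H)/\eta^2$. Thus $K=O(\ln\Lambda)$.

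**Claim 2.** *If $Y$ violates (3), there are $k\le K$ and an extension $Y'$ of $Y$ such that*
$$\Psi(Y')-\Psi(Y)\ge\frac{\lambda_k\eta^2}{2^{14}(K+1)^2}.$$
*The extension makes at most two calls to Algorithm 1, on fresh rows and with accuracy at most $\lambda_k$.*

*Proof of Claim 2.* Define tests and weights, depending on $Y$, by
$$\varphi_j(\mathbf x)=\operatorname{sign}\big(\mathbb E[f_j\mid Y,\mathbf x]-Z_j\big),\qquad\mu_j=\frac{Z_j}{\sum_iZ_i}.$$
Let $\Phi_j=\mathbb E_{\mathcal D_\theta}[\varphi_j]$. For the analysis, let $a^0,\dots,a^K$ be outputs of Algorithm 1 on separate fresh blocks, with accuracies $\lambda_0,\dots,\lambda_K$. Put $a^{-1}=0$.

Adjoin an index $j$ to the probability space, and define two probability measures by
$$\mathbb E_P[X]=\frac1W\sum_j\mathbb E[f_jX_j],\qquad\mathbb E_Q[X]=\frac1W\sum_j\mathbb E[Z_jX_j].$$
Given $\theta$, the row $\mathbf x$ is independent of $Y$. So the $j$th term on the left of (3) equals $\mathbb E[(f_j-Z_j)\varphi_j(\mathbf x)]=\mathbb E[(f_j-Z_j)\Phi_j]$. The violation of (3) thus says
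$$\mathbb E_P[\Phi]-\mathbb E_Q[\Phi]>\eta .$$
Applying Lemma 2.2 conditionally on $(\theta,Y)$ gives
$$\mathbb E_Q\exp\big(\lambda_k(a^k-\Phi)^2/16\big)\le4\qquad(0\le k\le K).\tag{4}$$

*Choosing the accuracy.* Since $f_j\le HZ_j$, inequality (4) holds under $P$ with $4H$ in place of $4$. By Jensen's inequality and the choice of $K$, the mean of $|a^K-\Phi|$ is at most $\eta/4$ under both measures. Hence $\mathbb E_P[a^K]-\mathbb E_Q[a^K]>\eta/2$. By telescoping, for some $k$ the difference $\xi=a^k-a^{k-1}$ satisfies
$$\mathbb E_P[\xi]-\mathbb E_Q[\xi]>\frac{\eta}{2(K+1)}.\tag{5}$$
Set $X=\xi\sqrt{\lambda_k/128}$. For $k\ge1$,
$$e^{X^2}\le\tfrac12\exp\big(\lambda_k(a^k-\Phi)^2/32\big)+\tfrac12\exp\big(\lambda_{k-1}(a^{k-1}-\Phi)^2/16\big),$$
so (4) gives $\mathbb E_Q[e^{X^2}]\le4$. For $k=0$ the same bound follows from $|\xi|\le1$.

*Measuring progress.* Let $Y'=(Y,a^k,a^{k-1})$ and $Z_j'=\mathbb E[f_j\mid Y']$. Restrict $P$ and $Q$ to the variables $(Y',j)$, which determine $X$. The density of $P$ against $Q$ is then $Z_j'/Z_j$. Since $\mathbb E[Z_j'\mid Y]=Z_j$,
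$$\mathrm{KL}(P\|Q)=\frac1W\sum_j\mathbb E\Big[Z_j'\ln\frac{Z_j'}{Z_j}\Big]=\Psi(Y')-\Psi(Y).$$
Claim 1 and (5) give the stated increase. $\square$

Start from a constant release and apply Claim 2 until (3) holds. Each choice of $k$ depends only on the prior and on the mechanism built so far, not on the realized data. So the unused estimates are never computed and the blocks are predetermined. The final release is therefore $\varepsilon$-private.

Since $\Psi\le\ln H$, the process ends, and the chosen accuracies sum to at most $2^{14}(K+1)^2\Lambda$. A step with accuracy $\lambda_k$ uses $O(\lambda_k\ln(nm\Lambda)/\varepsilon)$ rows. Summing proves the lemma. $\square$

*Proof of Lemma 2.4.*

**Reduction to a prior.** There are finitely many datasets and policies over $\Sigma$. Hence the $\varepsilon$-policy private mechanisms with $L$ rows form a compact polytope. Put $c'=c-2\eta$ and $w=2n/\eta$. For $\theta=(\mathcal D,i)$, with $\mathcal D$ a product distribution and $i\in\{0,\dots,n\}$, define an affine function of the mechanism by
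$$G_\theta=\mathbb E[\mathsf{ALG}]-c'\,\mathsf{OPT}(\mathcal D)+\gamma+w\,\mathbf 1_{\{i\ge1\}}(p_i-c').$$
Here $p_i$ is the probability that $i$ can be feasibly added on arrival.

Suppose some mechanism has $G_\theta\ge0$ for all $\theta$. Taking $i=0$ gives (a). Since $\mathsf{ALG}\le n$, taking $i\ge1$ gives $p_i\ge c'-(n+\gamma)/w\ge c-3\eta$, which is (b).

If no such mechanism exists, compactness gives a finite infeasible subsystem. The minimax theorem then gives a finitely supported prior with $\mathbb E_\theta[G_\theta]<0$ for every mechanism. It therefore suffices to achieve $\mathbb E_\theta[G_\theta]\ge0$ for any given finitely supported prior.

**The release.** Fix a tie-breaking rule for the prophet. Let $y_{t,v}(\theta)$ be the probability under $\mathcal D$ that $x_t=v$ and the prophet selects $t$. Define $N=n(m+1)$ targets
$$g_{t,v}=v\,y_{t,v}\quad(v\in\Sigma),\qquad g_{t,*}=w\,\mathbf 1_{\{i=t\}}.$$
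Their expectations sum to $\Gamma=\mathbb E[\mathsf{OPT}(\mathcal D)+w\mathbf 1_{\{i\ge1\}}]$. Apply Lemma 2.3 to $f_j=1+(N/\gamma)g_j\in[1,H]$, and let $Y$ be the release.

For a quantity indexed by $t$, let a bar denote its conditional expectation given $Y$. Let a tilde denote its conditional expectation given $(Y,x_1,\dots,x_{t-1})$. Inequality (3) and conditional Jensen give
$$\sum_j\mathbb E|\tilde g_j-\bar g_j|\le\eta(\gamma+\Gamma).\tag{6}$$

**The policy.** Put
$$z_t=(1-\eta)\sum_v\bar y_{t,v}+\frac\eta n .$$
The prophet's marginals and $(1/n,\dots,1/n)$ lie in $P_{\mathcal F}$. So $z\in P_{\mathcal F}$, and its coordinates are positive. Let $r_{t,v}=\mathbb P(x_t=v\mid Y,x_1,\dots,x_{t-1})$. Each $\mathcal D$ is a product distribution and $y_{t,v}\le\mathcal D_t(v)$, so $\tilde y_{t,v}\le r_{t,v}$.

On seeing $x_t=v$, declare $t$ *live* with probability
$$(1-\eta)\,\frac{\min\{\bar y_{t,v},\tilde y_{t,v}\}}{r_{t,v}},$$
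where $0/0=0$. Given the past, $t$ is live with probability $q_t=(1-\eta)\sum_v\min\{\bar y_{t,v},\tilde y_{t,v}\}$, and $q_t<z_t$. Declare a live element active. Declare any other element active with probability $(z_t-q_t)/(1-q_t)$. Run the OCRS for $z$ on these bits, and accept what it selects.

Drawing all coins in advance turns this rule into a deterministic policy. The policy is a post-processing of $Y$, so it is $\varepsilon$-private.

**The reward.** Given $Y$, the earlier values and coins, and the coins of the OCRS, element $t$ is active with probability exactly $z_t$. Given $Y$, the OCRS therefore receives independent bits with the correct law. If $O_t$ indicates that $t$ is offered, then $\mathbb E[O_t\mid Y]\ge c$.

The indicator $O_t$ is determined before $x_t$ arrives. Counting only live elements, and averaging over the prior,
$$\mathbb E[\mathsf{ALG}]\ge(1-\eta)\sum_{t,v}\mathbb E\big[O_t\min\{\bar g_{t,v},\tilde g_{t,v}\}\big]\ge\sum_{t,v}\Big((c-\eta)\mathbb E[g_{t,v}]-\mathbb E|\tilde g_{t,v}-\bar g_{t,v}|\Big).$$
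An offered element can be feasibly added, so
$$\mathbb E[w\mathbf 1_{\{i\ge1\}}p_i]\ge\sum_t\mathbb E[O_t\,g_{t,*}]=\sum_t\mathbb E[O_t\,\tilde g_{t,*}]\ge\sum_t\Big(c\,\mathbb E[g_{t,*}]-\mathbb E|\tilde g_{t,*}-\bar g_{t,*}|\Big).$$
By (6), the two left sides sum to at least $(c-\eta)\Gamma-\eta(\gamma+\Gamma)\ge c'\Gamma-\gamma$. This says $\mathbb E_\theta[G_\theta]\ge0$. $\square$

*Proof of Lemma 2.5.* Let $\psi$ send values outside $[b,b']$ to zero, and round the others down to the grid $b(1+\eta)^k$. The resulting alphabet has $m=O(\ln(n/\eta)/\eta)$ letters. Apply $\psi$ to each sample entry, rescale by $b'$, and use Lemma 2.4 with $\gamma=b/b'$ to obtain a policy $\pi$. Here $\ln H=O(\ln(n/\eta))$, so $O(L_0)$ rows suffice.

Follow $\pi$ on the values $\psi(x_t)$ until a value exceeds $b'$. Accept that value if feasible, and then stop. Put
$$V_1=\mathbb E[\mathrm{opt}(\psi(\mathbf x))],\qquad V_2=\sum_t\mathbb E[x_t\mathbf 1_{\{x_t>b'\}}].$$
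Then $\mathsf{OPT}\le(1+\eta)V_1+V_2+nb$, so $V_1+V_2\ge(1-\eta)\mathsf{OPT}-nb$.

An uninterrupted run of $\pi$ earns at least $(c-2\eta)V_1-b$ in expectation. Conditioning on $x_t>b'$ sets $\psi(x_t)=0$ and leaves the other coordinates unchanged. So discarding all interrupted runs costs at most
$$\sum_t\mathbb E\big[\mathbf 1_{\{x_t>b'\}}\,\mathrm{opt}(\psi(\mathbf x))\big]\le\tau(b')\,\mathsf{OPT}\le\eta\,\mathsf{OPT}.$$
By Lemma 2.4(b), with probability at least $c-4\eta$, no earlier value exceeds $b'$ and $t$ can be added. This event is independent of $x_t$, so values above $b'$ contribute at least $(c-4\eta)V_2$. In total,
$$\mathbb E[\mathsf{ALG}]\ge(c-4\eta)(V_1+V_2)-b-\eta\,\mathsf{OPT}\ge(c-6\eta)\mathsf{OPT}-2nb.\qquad\square$$

### A.2 Lower Bound

*Proof of Theorem 2.6.* Rescale so that $B_0=1$, and give value zero to all but the first $20$ elements. Let $h$ be the largest integer with $(100h)^{2^{20h}}\le B$, so $h=\Theta(\log\log B)$. Put $M=100h$, and suppose that $\varepsilon L\le h/800$.

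Draw $w\in\{0,1\}^{20h}$ uniformly, and split its positions into $20$ consecutive blocks of length $h$. Read strings of length $20h$ as integers, and let $q_i=w_1\cdots w_{i-1}10\cdots0$. Then $q_i\le w$ if and only if $w_i=1$. Under $\mathcal D^w$, element $t$ draws a uniform position $i$ in block $t$ and takes the value $w_iM^{q_i}$. Let $\pi$ be the policy learned from $\mathcal D^w$.

For $i$ in block $t$, let $\alpha_i$ be the probability, over the first $t-1$ values, that $\pi$ would accept the value $M^{q_i}$ at time $t$. This is a function of $(\pi,w_{<i})$. The policy accepts at most once, so a uniform position $i$ satisfies $\mathbb E[w_i\alpha_i]\le1/20$.

Group privacy against the all-zero dataset gives the mutual information bound $I(w;\pi)\le20\varepsilon L$. By the chain rule, $I(w_i;\pi\mid w_{<i})$ is at most $\varepsilon L/h$ on average over $i$. Pinsker's inequality yields
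$$\mathbb E\big|\mathbb E[1-2w_i\mid\pi,w_{<i}]\big|\le\sqrt{2\varepsilon L/h}\le1/20 .$$
Hence $\mathbb E[(1-w_i)\alpha_i]\le1/10$. We can therefore fix $w$ and $i$ with $w_i=0$ and $\mathbb E_\pi[\alpha_i]\le1/5$.

Let $t$ be the block of $i$. Modify $\mathcal D^w$ by overwriting $x_t$ with $V=M^{q_i}$ with probability $1/h$. Then $\mathsf{OPT}\ge V/h$, every other value is at most $V/M$, and $B_0\le V/M$. By (1), the policy learned from the modified distribution accepts $V$, when it appears, with probability at most $e^{1/400}/5<0.21$. Thus
$$\mathbb E[\mathsf{ALG}]+B_0\le0.21\,V/h+2V/M=0.23\,V/h<\mathsf{OPT}/4,$$
a contradiction. $\square$

## B INDEX PRIVACY

In this appendix, $p$ is a prime tending to infinity and $d=10^4$. We use the result of Alaei (2014) that the constraint "at most $d$ elements" has a $(1-1/\sqrt{d+3})$-selectable OCRS. In particular, it has a $0.99$-competitive algorithm for known distributions.

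### B.1 The Squared-Logarithm Lower Bound

*Proof of Theorem 3.2.*

**The constraint.** Let $\delta=10^{-8}$, $\delta'=\lfloor\delta p\rfloor/p$ and $k=\lfloor\ln p/(4\ln(2/\delta))\rfloor$. For large $p$ we have $k\ge d$ and $(\delta')^k\ge p^{-1/4}$. For $a=(u,v)\in\mathbb F_p^2$, put
$$Q_a=\{j\in\mathbb F_p:\ (uj+v\bmod p)<\lfloor\delta p\rfloor\}.$$
For uniform $a$, the events $j\in Q_a$ are pairwise independent and have probability $\delta'$. Let $\mathcal A=\{(u,v):u\ne0\}$. Every $a\in\mathcal A$ has $|Q_a|=\delta'p$, and $\mathcal A$ contains at least half of $\mathbb F_p^2$. By Chebyshev's inequality, for every fixed $T\subseteq\mathbb F_p$ and uniform $a\in\mathcal A$,
$$\mathbb P\Big(\big||T\cap Q_a|-\delta'|T|\big|>p^{2/3}\Big)\le\frac{2\delta'p}{p^{4/3}}\le p^{-1/3}.\tag{7}$$

The elements arrive in three groups: the *points* of $\mathbb F_p^2$, the *keys* $(r,a)\in[k]\times\mathcal A$, and the *slopes* $j\in\mathbb F_p$. Thus $p^2\le n\le p^3$. A set $S$ is feasible if both conditions below hold.

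- It contains at most $d$ keys.
- Whenever it contains a slope $j$ and a key $(r,a)$ with $j\in Q_a$, its points avoid some line of slope $j$.

This family is downward closed and contains all singletons.

**The OCRS.** Let $z\in P_{\mathcal F}$, so the keys have total mass at most $d$. Call $j$ *heavy* if the keys with $j\in Q_a$ have mass at least $0.01$. There are at most $100d\delta p=0.01p$ heavy slopes.

Choose a uniformly random line of each heavy slope, and offer every point outside these lines. Use Alaei's scheme on the keys. Offer slope $j$ if it is heavy or if no selected key has $j\in Q_a$. All offers are feasible. By union bounds for the points and slopes, each element is offered with probability at least $0.99$.

**The instances.** Draw $a_1,\dots,a_k\in\mathcal A$ independently and uniformly. Let $J=\bigcap_rQ_{a_r}$. Draw $j$ uniformly from $J$, or put $j=0$ if $J$ is empty. The instance has the following values.

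- Every point has value $p^{-2}$.
- Each key $(r,a_r)$ has value $1/d$ with probability $d/k$.
- Slope $j$ has value $p$ with probability $1/p$.

All remaining values are zero, so the values lie in $[0,n/100]$. The number $X$ of nonzero keys has mean $d$ and variance at most $d$. Hence $\mathbb E[\min\{X,d\}]\ge d-\sqrt d/2$. The prophet can give up one line of slope $j$, so every instance has $\mathsf{OPT}\ge2.995-1/p$.

**The reward.** Suppose that $\varepsilon L\le k\ln p/(12d)$. Let $P$ be the set of slopes for which the accepted points avoid some line. The points arrive first and have fixed values, so $P$ is an $\varepsilon$-private function of the dataset.

Lines of distinct slopes meet in one point. The avoided lines therefore cover at least $|P|p-\binom{|P|}2\ge|P|p/2$ points, and the points earn at most $1-|P|/(2p)$.

Fix an instance with $j\in J$. Let $E$ be the event that some key $(r,a_r)$ is accepted. The keys earn at most $\mathbf 1_E$. Slope $j$ can be accepted only if $E$ fails or $j\in P$. Its value has mean one and is independent of these events. Thus
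$$\mathbb E[\mathsf{ALG}]\le1+\mathbb E[g],\qquad g:=1-\frac{|P|}{2p}+\mathbf 1_{\{j\in P\}}.\tag{8}$$

**Using privacy.** First replace the column of slope $j$ by zeros. By (1), the original value of $\mathbb E[g]$ is at most $e^{2\varepsilon L/p}=1+o(1)$ times its new value. In the new experiment, $j$ and $P$ are independent given $a_1,\dots,a_k$.

Let $T_r=P\cap Q_{a_1}\cap\dots\cap Q_{a_{r-1}}$. Call $r$ *bad* if $\big||T_r\cap Q_{a_r}|-\delta'|T_r|\big|>p^{2/3}$. If we also replace the column of key $(r,a_r)$ by zeros, the dataset no longer depends on $a_r$. Then $T_r$ is independent of $a_r$, and (7) applies. Using (1) conditionally on $a_1,\dots,a_k$ to restore that column,
$$\mathbb P(r\text{ is bad})\le e^{2\varepsilon Ld/k}\,p^{-1/3}\le p^{-1/6}.$$
With probability $1-o(1)$, no $r$ is bad. By (7), the same holds with $\mathbb F_p$ in place of $P$. In that case
$$|P\cap J|\le(\delta')^k|P|+kp^{2/3},\qquad|J|\ge(\delta')^kp-kp^{2/3}.$$
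Since $(\delta')^kp\ge p^{3/4}$, the set $J$ is nonempty and $|P\cap J|/|J|\le|P|/p+o(1)$. Averaging over $j$ gives
$$\mathbb E[g]\le1+\frac{\mathbb E|P|}{2p}+o(1)\le\frac32+o(1).$$

Instances with $J=\emptyset$ have total probability $o(1)$ and expected reward at most $3$. By (8), some instance has $\mathbb E[\mathsf{ALG}]\le2.5+o(1)<0.85\,\mathsf{OPT}-0.01$. This contradiction gives $L>k\ln p/(12d\varepsilon)=\Omega(\log^2n/\varepsilon)$. $\square$

### B.2 The Polynomial Lower Bound

*Proof of Theorem 3.3.*

**The constraint.** Let $N=\lfloor p^{3/2}\rfloor$, and fix pairwise linearly independent linear forms $h_1,\dots,h_N$ on $\mathbb F_p^3$. The points of $\mathbb F_p^3$ arrive first, followed by pairs $u_1,v_1,\dots,u_N,v_N$. A set is feasible if it meets at most $d$ pairs and, for each pair $i$ that it meets, its points avoid some level set of $h_i$. Here $n=p^3+2N$.

**Known distributions.** Put $m_i=\min\{x_{u_i},x_{v_i}\}$, and define:

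- $W_0$, the expected total value of the points;
- $W_1$, the expected sum of the $d$ largest values among all elements of the pairs;
- $W_2$, the expected sum of the $d$ largest $m_i$.

Since $W_2\le W_1$,
$$\mathsf{OPT}\le W_0+W_1+W_2\le(W_0+W_2/2)+\tfrac32W_1.\tag{9}$$
Rejecting all points and selecting at most $d$ other elements earns at least $0.99W_1$.

For a second algorithm, put $\rho=p^{-0.6}$. Choose $q_i\ge0$ with $\mathbb P(x_{v_i}>q_i)\le\rho\le\mathbb P(x_{v_i}\ge q_i)$. Let $I$ contain the $\lceil p^{0.9}\rceil$ indices with largest $q_i$, and put $q=\min_{i\in I}q_i$. *Protect* every pair in $I$, and every other pair independently with probability $\rho$. For each protected pair $i$, reject a uniformly random level set of $h_i$. Accept the remaining points. Each point is lost with probability $O(p^{-0.1})$.

Let $V$ be the expected sum of the $d$ largest values in protected pairs. We can earn $0.99V$ from these pairs. Since $|I|\rho\to\infty$, we have $V\ge(1-o(1))dq$.

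For $i\in I$ we have $m_i\le x_{u_i}$. For $i\notin I$ we have $m_i\le q+x_{u_i}\mathbf 1_{\{x_{v_i}>q\}}$, and the last term is stochastically dominated by $x_{u_i}\mathbf 1_{\{i\text{ protected}\}}$. Independence across pairs gives
$$W_2\le dq+V\le(2+o(1))V.$$
So the second algorithm earns at least $(0.99-o(1))(W_0+W_2/2)$. By (9), the better of the two algorithms has ratio at least $0.99/2.5-o(1)>0.39$, uniformly over distributions.

**Private mechanisms.** Give every point value $p^{-3}$. Switch each pair *on* independently with probability $p^{-0.9}$. Each element of a pair that is on has value $1/d$ independently with probability $p^{-1/4}$. All other values are zero. The number of pairs with two nonzero values is binomial with mean $\Theta(p^{0.1})$. So the average of $\mathsf{OPT}$ over instances is $3-o(1)$.

Suppose that $\varepsilon L\le p^{1/4}$. Let $P$ be the set of $i$ for which the accepted points avoid a level set of $h_i$. As before, $P$ is $\varepsilon$-private. Call $P$ *small* if $|P|\le p^{1.05}$.

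A uniform point lies in level sets of distinct forms pairwise independently, each with probability $1/p$. By Chebyshev's inequality, if $P$ is not small, the points earn at most $p/|P|\le p^{-0.05}$.

Let $E$ be the event that some pair in $P$ has a nonzero online value. The pairs earn at most
$$\mathbf 1_E+\frac1d\,\#\{i:\ u_i\text{ is accepted and }x_{v_i}>0\}.$$
The second term has expectation at most $p^{-1/4}$, because at most $d$ elements $u_i$ are accepted, each before its partner is revealed. Combining the cases,
$$\mathbb E[\mathsf{ALG}]\le1+o(1)+\mathbb P(E\text{ and }P\text{ is small}).$$

Let $E_i$ be the event that $P$ is small and contains $i$. By (1),
$$\mathbb P(E_i\mid i\text{ on})\le e^4\,\mathbb P(E_i\mid i\text{ off})\le2e^4\,\mathbb P(E_i).$$
Since $\sum_i\mathbb P(E_i)\le p^{1.05}$,
$$\mathbb P(E\text{ and }P\text{ is small})\le\sum_i2p^{-1/4}\,p^{-0.9}\,\mathbb P(E_i\mid i\text{ on})=O(p^{-0.1}).$$
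The average reward is therefore at most $1+o(1)$, and some instance has ratio at most $1/3+o(1)<0.34$. Hence a $0.34$-competitive mechanism needs $L>p^{1/4}/\varepsilon\ge n^{1/13}/\varepsilon$. $\square$
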